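# Hybrid Reinforcement Learning with a Critic That Is Accurate Only Along the Comparator

Claude

*Autonomous unpublished manuscript*

## Abstract

In hybrid RL, a learner combines offline data with online episodes. Existing guarantees for value function approximation require a class that is accurate wherever the learner may go. They also require Bellman completeness, an exploratory reset distribution, or structure that already makes online exploration tractable. We show that none of these conditions is needed statistically. It suffices that the class represent Q-functions on an *unknown region*, taken from a known and possibly exponentially large family, in which the comparator policy mostly stays. Outside that region the MDP is arbitrary.

With $n$ unlabeled offline state-action pairs per step and $T$ online episodes, our algorithm has suboptimality
$$O(p)+\widetilde O\Big(C\Lambda/n+\sqrt{H^3C\Lambda/T}\Big).$$
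Here $H$ is the horizon, $\Lambda$ is the log-cardinality of the classes, $C$ is the comparator's concentrability, and $p$ is the expected number of steps it spends outside the region. We prove that all three terms are minimax optimal up to horizon and logarithmic factors. Thus $1/\varepsilon$ offline samples suffice where offline RL needs $1/\varepsilon^2$, and misspecification is not amplified by $C$. The result follows from an oracle inequality that holds for every MDP and every finite class of interval-valued critics.

## 1 Introduction

On-policy methods judge a policy by running it, which makes them tolerant of imperfect function approximation. Agarwal et al. (2020) made this precise for linear features. For state aggregation, their method pays only for the error averaged along the comparator policy. They also give an example in which it succeeds although most of the MDP is modeled incorrectly. With general function classes, however, on-policy methods cannot explore, and their guarantees need a reset distribution that covers the comparator (Kakade and Langford, 2002).

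Offline data can supply the missing coverage. The standard way to use it is through Bellman backups, whose analysis requires a class that is closed under the Bellman operator. This gives up the tolerance that made on-policy methods attractive.

Zhou, Sekhari, Song and Sun (2023) sought both strengths in one method. Assuming that the Q-function of every policy is realizable, their hybrid actor-critic succeeds in two situations: when Bellman completeness holds and the offline data covers the comparator, or when the reset distribution covers the comparator. Offline coverage therefore helps only under the stronger representation condition. Yet their method solves an image-based combination lock with no exploratory resets and an imperfect state decoder, which neither case explains. This suggests a stronger question:

> **Can offline data solve the exploration problem when the critic class is accurate only where the comparator goes?**

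We show that it can, provided the critics are able to abstain. We model a critic as a *bracket*, which reports an interval at each state-action pair and may report all of $[0,1]$. Our results are as follows.

- **An oracle inequality (Theorem 1).** For any MDP and any finite bracket class, the approximation error depends only on the width of valid brackets along the comparator's own trajectories.
- **The minimax rate for partially well-specified models (Corollary 1 and Theorem 2).** Statistical error $\varepsilon$ requires and is achieved by about $C\Lambda/\varepsilon$ offline pairs and $C\Lambda/\varepsilon^2$ episodes, up to horizon and logarithmic factors. The number of actions does not appear. Zhou et al. use order $\varepsilon^{-6}$ samples of each kind.
- **Abstention is necessary (Proposition 1).** Accuracy on the comparator's states alone does not prevent an exponential lower bound.

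These results are statistical. Our algorithm enumerates the class and the state-action space, whereas that of Zhou et al. needs only regression. We also work with a finite horizon and density-ratio coverage, whereas they treat discounting and allow the weaker Bellman error transfer coefficient.

## 2 Related works

**On-policy RL.** CPI, PSDP and NPG compete with any policy covered by the reset distribution (Kakade and Langford, 2002; Bagnell et al., 2003; Agarwal et al., 2021). PC-PG (Agarwal et al., 2020) replaces resets by bonuses built from linear features, and it is the origin of the robustness notion studied here. Without any representation condition, policy learning is exponentially hard even with exploratory resets (Krishnamurthy et al., 2025).

**Off-policy / offline RL.** Bellman completeness and single-policy coverage suffice offline (Xie et al., 2021a), and order $C/\varepsilon^2$ samples are necessary (Rashidinejad et al., 2021). Realizability of all Q-functions does not suffice for transition data (Foster et al., 2022). Liu et al. (2026) give further barriers under partial coverage. Amortila et al. (2024) prevent $C$ from amplifying a uniform approximation error. For *linear* classes realizing all Q-functions, Weisz et al. (2023) recover a form of completeness by skipping states where actions matter little, and Tkachuk et al. (2024) apply this to offline trajectories. Our Lemma 4 builds on their skipping idea.

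**Hybrid RL.** Hy-Q (Song et al., 2023) assumes completeness and low bilinear rank. The bounds of Li et al. (2023), Tan and Xu (2024) and Huang et al. (2025) also depend on a measure of online exploration complexity. Song et al. (2024) learn from offline states without such a measure, but assume completeness and an offline distribution generated by a policy. Xie et al. (2021b) and Nguyen-Tang and Arora (2025) show, in their settings, that mixing the two sources does not improve the worst-case rate. This is consistent with our result: the total remains of order $\varepsilon^{-2}$, and it is the offline share that falls. To our knowledge, no earlier work gives a polynomial bound in our setting, even when the class is well specified everywhere.

**Techniques.** We use specialist experts (Freund et al., 1997), weight doubling on missed examples (Littlestone, 1988), on-policy tests of average Bellman error (Jiang et al., 2017), options (Sutton et al., 1999), and duality for constrained MDPs (Altman, 1999).

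## 3 Preliminaries

We consider an episodic MDP with disjoint finite layers $\mathcal S_1,\dots,\mathcal S_H$, a finite action set $\mathcal A$, and initial distribution $\mu_0$. The sizes of these sets never enter our bounds. Rewards may be random, have mean $r(s,a)$, and lie in $[0,1/H]$, so returns lie in $[0,1]$.

Write $\mathcal X_h=\mathcal S_h\times\mathcal A$. We add a dummy layer $\mathcal X_0=\{x_0\}$ with zero reward and next-state distribution $\mu_0$. Let $\mathcal S$ and $\mathcal X$ be the unions of the layers. The value of a policy is $V^\pi=Q^\pi(x_0)$, and its occupancy measure on $\mathcal X_h$ is $d_h^\pi$. Values on layer $h$ are at most $V_h^{\max}=\min\{1,(H-h+1)/H\}$.

For each $h\ge1$, the learner receives $n$ independent pairs from an arbitrary distribution $\nu_h$ on $\mathcal X_h$. The layers are sampled independently, and no rewards or next states are needed. We let $\nu_0$ be the point mass at $x_0$. The learner may also run $T\ge 2$ episodes from $\mu_0$. Its output may be a randomized policy with memory.

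We fix any known Markov *base policy* $\pi^0$, such as a constant action. Nothing is assumed about its quality.

**Additional notation.** For $V:\mathcal S\to\mathbb R$, let $PV(x)$ be the expectation of $V$ at the next state, with $PV=0$ on $\mathcal X_H$. For a function $f$ on pairs, $f(s,\pi)=\mathbb E_{a\sim\pi(s)}f(s,a)$. For a measure $\sigma$, $\sigma(f)=\sum_x\sigma(x)f(x)$. We set $K=H+1$ and $J=\lceil\log_2T\rceil$. The notation $\widetilde O$ hides factors polylogarithmic in $T$ and $H$.

## 4 Hybrid Bracketed Actor-Critic

A *bracket* on layer $h$ is a pair $f=(f^-,f^+)$ of functions on $\mathcal X_h$ with $0\le f^-\le f^+\le1$. Its width is $\mathrm{wd}_f=f^+-f^-$. It is *valid* for $Q$ if $f^-\le Q\le f^+$ on $\mathcal X_h$. The learner is given finite bracket classes $\mathcal F_h$, each containing the trivial bracket $(0,1)$ and at least one other.

**Experts.** For $h\ge1$, let $\mathcal G_h$ consist of $\mathcal F_h$ and all brackets
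$$g^-=\Big[f_0^-+\frac{f_1^--f_2^+}{\alpha}\Big]_0^1,\qquad g^+=\Big[f_0^++\frac{f_1^+-f_2^-}{\alpha}\Big]_0^1, \tag{1}$$
where $f_0,f_1,f_2\in\mathcal F_h$, $\alpha\in\{1,\frac12,\dots,2^{-J}\}$, and $[\cdot]_0^1$ clips to $[0,1]$. An *expert* $g$ consists of one element of each $\mathcal G_h$ and a number $g^-(x_0)\in\{0,1/T,\dots,1\}$. Let $\mathcal G$ be the set of experts, and put $L=\ln(14J^2K|\mathcal G|/\delta)$.

**Grids.** A *grid* partitions $[0,V_h^{\max}]$ into intervals of positive length, called *cells*, separately for each $x\in\mathcal X_h$. The *uniform grid* has $B$ equal cells. The *zoomed grid* around a function $z$ has breakpoints $z(x)\pm u_i$ for $i\ge0$, where
$$u_i=\frac{(1+\kappa)^i-1}{\kappa T},\qquad\kappa=\frac1{24K}.$$
It has at most $B_{\rm z}=2\lceil\ln(1+\kappa T)/\ln(1+\kappa)\rceil=O(H\log T)$ cells per pair. Since $u_{i+1}-u_i=1/T+\kappa u_i$, each of its cells $I$ at $x$ satisfies
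$$|I|\le 1/T+\kappa|y-z(x)|\quad\text{for every }y\text{ in the closure of }I. \tag{2}$$

**The critic.** The subroutine keeps a weight $w(g)$ for each expert and a current cell $I(x)$ for each pair. The critic is $U(x)=\inf I(x)$, and we write $U(s)=\max_aU(s,a)$. Expert $g$ *claims* $x$ if $g^-(x)\ge\sup I(x)$. Let $\rho(x)$ be the fraction of the total weight that claims $x$.

**The actor.** The policy $\pi[U,w]$ acts at *decision times*, the first of which is $h=0$. At a decision time $h\ge1$ it plays an action maximizing $U(s_h,\cdot)$. At any decision time, if $U(x_h)=0$, it then follows $\pi^0$ to the end. Otherwise it draws a claimant $g$ of $x_h$ in proportion to $w$ and follows $\pi^0$ until the next decision time
$$\tau_g=\min\{i>h:\ U(s_i)\ge g^+(s_i,\pi^0)\}.$$
If there is no such $i$, we set $\tau_g=H+1$ and $U(s_{H+1})=0$. The *target* of $g$ is
$$y_g=r_h+\dots+r_{\tau_g-1}+U(s_{\tau_g})\in[0,1].$$
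One rollout of $\pi^0$ from $x_h$ reveals the targets of all experts.

---

**Algorithm 1: Hybrid Bracketed Actor-Critic (HBAC)**

1. Set $m=\lfloor T/(4J^2)\rfloor$ and $n'=\lfloor n/(2J^2)\rfloor$. Each call below receives $n'$ fresh offline pairs per layer.
2. For each $k\in\{2,4,\dots,2^J\}$ with $3L\le k\le n'/2$:
   - For each $B\in\{2,4,\dots,2^J\}$, call OBT with the uniform grid of $B$ cells.
   - Set $U_0=0$. For $j=1,\dots,J$, call OBT with $B=B_{\rm z}$ and the zoomed grid around $U_{j-1}$. Let $U_j$ be the returned critic.
3. Run each returned policy for $m$ episodes and output the one with the highest average return. If $m=0$ or there are no calls, output $\pi^0$.

---

**Algorithm 2: Optimistic Bracket Testing (OBT)**

*Input:* a grid with at most $B$ cells per pair, and an integer $k$.

1. Set $\xi=L/(kBK)$ and $w\equiv1$. Let $I(x)$ be the top cell at each $x$.
2. For $h=0,\dots,H$, take a $\mathrm{Poisson}(k)$ number of offline pairs, using copies of $x_0$ when $h=0$. If the supply runs out, return $(\pi^0,0)$. For each pair $x$ taken, draw $u\sim\mathrm{Unif}[0,1]$ and put a *token* in the cell at $x$ containing $u$, if there is one.
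3. For $t=1,\dots,m$:
   - **Offline step.** While some $x$ has $U(x)>0$ and $\rho(x)|I(x)|<\xi$, take the first such $x$ in a fixed order. If $I(x)$ holds a token, spend one and double the weight of every claimant of $x$. Otherwise *close* this cell and move $I(x)$ down by one cell.
   - Set $U^t=U$ and $\pi^t=\pi[U,w]$.
   - **Online step.** Draw $h$ uniformly from $\{0,\dots,H\}$. Run $\pi^t$ through the action at layer $h$, then run $\pi^0$. If $h$ is a decision time and $U(x_h)>0$, update each claimant of $x_h$ by
$$w(g)\leftarrow w(g)\Big(1+\frac{\xi}{2\rho(x_h)}\big(y_g-U(x_h)\big)\Big). \tag{3}$$
   - Let $\Gamma_t$ be the product of the factors by which online steps $1,\dots,t$ changed the total weight. If $\Gamma_t\ge e^L$, leave the loop.
4. Return the uniform mixture $\bar\pi$ of the policies $\pi^t$ used, and the last critic $U^t$.

---

The two sources of data have separate roles. Offline samples protect optimism: before the critic is lowered at a sampled pair, the experts that object gain weight. Online episodes test the critic: when the actor earns less than $U(x_0)$, the experts supporting that estimate lose weight. An expert is tested only where it makes a claim, so it is never penalized where it abstains.

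The critic only decreases within a call. This lets the analysis choose, in hindsight, one expert whose claims were justified in every round. The online cost is proportional to the number of cells, so a uniform grid loses a factor $1/\varepsilon$. Zooming removes this loss by placing fine cells only near the previous estimate.

## 5 Theoretical Analysis

We first define the two quantities in our bound. Throughout, the comparator $\pi^e$ is any Markov policy.

**Definition 1 (Concentrability).** $C_{\pi^e}=\max_h\|d_h^{\pi^e}/\nu_h\|_\infty$.

**Definition 2 (Width along the comparator).** Let $\mathrm{Mix}(\pi^e)$ be the set of policies $\beta(s)\pi^e(s)+(1-\beta(s))\pi^0(s)$ with $\beta:\mathcal S\to[0,1]$. For $\alpha\in(0,1]$, define
$$\omega_\alpha(\pi^e)=\sum_{h=1}^H\ \sup_{\pi\in\mathrm{Mix}(\pi^e)}\ \min_{\substack{f\in\mathcal F_h\\ \text{valid for }Q^\pi}}\mathbb E\Big[\min\Big\{1,\frac{\mathrm{wd}_f(s,a)}\alpha\Big\}+\min\Big\{1,\frac{\mathrm{wd}_f(s,a')}\alpha\Big\}\Big],$$
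where $(s,a)\sim d_h^{\pi^e}$ and $a'\sim\pi^0(s)$.

A few features of this definition are worth noting.

- It is always defined, because the trivial bracket is always valid.
- Widths at states that $\pi^e$ does not visit are ignored, even if the offline data or the learner spends most of its time there.
- It involves only Q-functions of actual policies. No Bellman backup of a critic has to be represented.

**Theorem 1 (Suboptimality).** *Fix $\delta\in(0,1)$ and let $\Lambda=\sum_h\ln|\mathcal F_h|+\ln(1/\delta)$. For every MDP and every $\nu$, with probability at least $1-\delta$, the output $\widehat\pi$ of HBAC satisfies both of the following bounds for all $\pi^e$ simultaneously, where $C=C_{\pi^e}$.*

- *Optimal statistical rate: for every $\alpha\in(0,1]$,*
$$V^{\pi^e}-V^{\widehat\pi}\le 2H\alpha+9\,\omega_\alpha(\pi^e)+\widetilde O\Big(\frac{C\Lambda}n+\sqrt{\frac{H^3C\Lambda}T}\Big).$$
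- *Approximation factor one:*
$$V^{\pi^e}-V^{\widehat\pi}\le \omega_1(\pi^e)+\widetilde O\Big(\frac{C\Lambda}n+H\Big(\frac{C\Lambda}T\Big)^{1/3}\Big).$$

The algorithm does not need to know $C$, $\alpha$ or the approximation error. The second bound extends the comparator-averaged error of PC-PG from state aggregation to arbitrary predictors with error bars. The first bound settles the partially well-specified case.

**Assumption 1 (Realizability on an unknown region).** The learner knows finite classes $\mathcal Q_h$ of functions $\mathcal X_h\to[0,1]$, finite families $\mathcal R_h$ of subsets of $\mathcal S_h$, and $\zeta\in[0,1]$. There are unknown sets $R_h\in\mathcal R_h$ such that, for every Markov $\pi$ and every $h$, some $q\in\mathcal Q_h$ satisfies $|q-Q^\pi|\le\zeta$ on $R_h\times\mathcal A$.

Let $p(\pi^e)=\sum_h\Pr^{\pi^e}(s_h\notin R_h)$.

**Corollary 1.** *Under Assumption 1, let $\Lambda=\sum_h\ln(2|\mathcal Q_h||\mathcal R_h|)+\ln(1/\delta)$. There are bracket classes, built from $\mathcal Q_h$, $\mathcal R_h$ and $\zeta$, for which with probability at least $1-\delta$, for all $\pi^e$,*
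$$V^{\pi^e}-V^{\widehat\pi}\le 18\,p(\pi^e)+38H\sqrt\zeta+\widetilde O\Big(\frac{C_{\pi^e}\Lambda}n+\sqrt{\frac{H^3C_{\pi^e}\Lambda}T}\Big).$$
*The last term is at most $\varepsilon$ for some $n=\widetilde O(C_{\pi^e}\Lambda/\varepsilon)$ and $T=\widetilde O(H^3C_{\pi^e}\Lambda/\varepsilon^2)$.*

For a Lipschitz class with bounded parameters, one takes $\mathcal Q_h$ to be a cover at scale $\zeta=1/T$, which costs a logarithmic factor.

With $\mathcal R_h=\{\mathcal S_h\}$, Assumption 1 is the sup-norm form of the realizability assumption of Zhou et al. The corollary then gives a guarantee under offline coverage with neither Bellman completeness nor exploratory resets. For another example, consider a Block MDP whose decoder class contains a decoder that either outputs the true latent state or abstains. We then pay only for abstentions along the comparator's trajectories.

### 5.1 Lower Bounds

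Both lower bounds allow the learner to see the reward and next state of every offline pair.

**Theorem 2 (Minimax optimality).** *There is an absolute constant $c>0$ with the following property. Let $C\ge4$, $p\in[0,1]$, $n,T\ge1$ and $\Lambda\ge3\ln(4C(T+1))$. For every algorithm, there is an instance with $H=3$ that satisfies Assumption 1 with $\zeta=0$ and $\sum_h\ln(|\mathcal Q_h||\mathcal R_h|)\le\Lambda$, and has an optimal policy with $C_{\pi^\star}\le C$ and $p(\pi^\star)\le p$, such that*
$$\mathbb E\big[V^{\pi^\star}-V^{\widehat\pi}\big]\ge c\min\Big\{1,\ p+\frac{C\Lambda}{n\ln(4T+4)}+\sqrt{\frac{C\Lambda}{T\ln C}}\Big\}.$$

Thus neither source of data can replace the other, and offline labels do not improve the worst-case rate. The next result shows that the family of candidate regions cannot be dropped.

**Proposition 1 (Abstention is necessary).** *Let $H\ge4$, $\zeta\in(0,1)$, $n\ge1$ and $T+1\le2^{H-3}$. There are classes $\mathcal Q_h$ of size $O(1/\zeta)$ with the following property. For every algorithm, there is a two-action MDP with $C_{\pi^\star}=2$ and $V^{\pi^\star}=1/H$ in which $\mathcal Q_h$ approximates every $Q^\pi$ within $\zeta$ on all states visited by $\pi^\star$, yet $\mathbb E\,V^{\widehat\pi}\le V^{\pi^\star}/3$.*

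## 6 Conclusion

Offline coverage and on-policy robustness can be obtained together. Unlabeled offline samples keep the critic optimistic, and online rollouts test it. The critics then need to be informative only along the comparator, and for partially well-specified models the resulting rate is optimal up to horizon and logarithmic factors. Two questions remain open: whether the guarantee can be achieved with efficient oracles, and whether an $O(\omega_1)$ approximation term is compatible with the $T^{-1/2}$ rate for general widths.

## Appendix A: Preliminaries

We use Ville's inequality: a nonnegative supermartingale that starts at $1$ ever exceeds $e^L$ with probability at most $e^{-L}$.

**Lemma 1.** *Let $V:\mathcal S\to\mathbb R$ and $Q=r+PV$.*

*(a) For every Markov $\pi$ and $x\in\mathcal X_h$,*
$$Q(x)-Q^\pi(x)=\mathbb E_\pi\Big[\sum_{i>h}\big(V(s_i)-Q(x_i)\big)\,\Big|\,x_h=x\Big].$$

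*(b) Suppose $V(s)$ lies between $Q(s,\pi^0)$ and $Q(s,\pi^e)$ at all states after layer $h$. Then $Q=Q^\pi$ on $\mathcal X_h$ for some $\pi\in\mathrm{Mix}(\pi^e)$.*

*Proof.* Part (a) is a telescoping sum. For (b), choose $\beta(s)$ so that $Q(s,\pi)=V(s)$, and apply (a). ∎

The next lemma gives the $1/n$ rate. It applies although the set of closed cells depends on the offline data and need not belong to any small class.

**Lemma 2.** *Let $N_c\sim\mathrm{Poisson}(\lambda_c)$ be finitely many independent variables. A randomized procedure keeps counters $j_c$, initially zero. It learns about the $N_c$ only by choosing an open index $c$ and asking whether $N_c>j_c$. If so, it increments $j_c$, and otherwise it closes $c$. For any fixed set $E$ of indices, with probability at least $1-e^{-L}$, at all times*
$$\frac12\sum_{c\in E\text{ closed}}\lambda_c\le L+\ln2\sum_{c\in E}j_c.$$

*Proof.* Since $\mathbb E\,2^{-N_c}=e^{-\lambda_c/2}$, the variable $Y=\prod_{c\in E}e^{\lambda_c/2}2^{-N_c}$ has mean one. Its conditional expectations given the transcript form a nonnegative martingale.

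Given the transcript, the $N_c$ remain independent. Each is conditioned on $N_c=j_c$ if $c$ is closed, and on $N_c\ge j_c$ if $c$ is open. For a Poisson variable $N$, the ratio $\Pr(N=j+i)/\Pr(N=i)$ is proportional to $i!/(i+j)!$ and so is nonincreasing in $i$. Hence $N-j$, conditioned on $N\ge j$, is stochastically dominated by $N$.

An open index therefore contributes a factor of at least $2^{-j_c}$ to the martingale. A closed index contributes exactly $e^{\lambda_c/2}2^{-j_c}$. Ville's inequality completes the proof. ∎

## Appendix B: Optimistic Bracket Testing Analysis

Call an expert $g$ *certified* for a critic $U$ if there is a function $V$, with $Q=r+PV$, such that:

- **(C1)** $g^-\le Q$ on $\mathcal X$, and $Q(s,\pi^0)\le g^+(s,\pi^0)$ for all $s$.
- **(C2)** At each $s$, either $V(s)=Q(s,\pi^0)$, or $U(s)\ge\max\{V(s),g^+(s,\pi^0)\}$.

At the end of a call, let $\ell_g(x)$ be the total length of the closed cells $I$ at $x$ with $\sup I\le g^-(x)$.

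**Lemma 3.** *Suppose the grid is independent of the offline pairs given to the call, and $3L\le k\le n'/2$. With probability at least $1-(K+2+2|\mathcal G|)e^{-L}$, the output $(\bar\pi,U)$ of OBT satisfies:*

*(a) $V^{\bar\pi}\ge U(x_0)-8kBK^2/m$.*

*(b) Every expert certified for $U$ has $\sum_{h=0}^H\nu_h(\ell_g)\le12L/k$.*

*Proof.* Since $\Pr(\mathrm{Poisson}(k)>2k)\le e^{-k/3}\le e^{-L}$, we may assume an unlimited offline supply, at a cost of $Ke^{-L}$ in probability. The token counts of the cells $(x,I)$ are then independent Poisson variables with means $k\nu_h(x)|I|$.

Each offline step terminates, because there are finitely many tokens and cells. Afterwards, every $x$ with $U(x)>0$ satisfies
$$\eta(x):=\frac{\xi}{2\rho(x)}\le\frac{|I(x)|}2\le\frac12. \tag{4}$$
In particular, all weights stay positive. Let $W$ be the total weight. Initially $W=|\mathcal G|\le e^L$. An expert with $g^-\equiv0$ never makes a claim, so $W\ge1$ at all times.

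*Step 1: growth from offline steps.* Spending a token in cell $I$ multiplies $W$ by $1+\rho(x)\le1+\xi/|I|$. The product of $1+\xi/|I|$ over all tokens, spent or not, has expectation
$$\exp\Big(\sum_{h,x,I}k\nu_h(x)|I|\cdot\frac\xi{|I|}\Big)\le e^{kKB\xi}=e^L.$$
By Markov's inequality, this product is at most $e^{2L}$ except with probability $e^{-L}$. On that event, whenever exactly $t$ online steps have been made,
$$1\le W\le e^{3L}\Gamma_t. \tag{5}$$

*Step 2: growth from online steps.* The update (3) multiplies $W$ by $1+\frac\xi2(\bar y-U(x_h))$, where $\bar y$ is the weighted average of the claimants' targets. Given the episode through $x_h$, the mean of $\bar y$ equals the mean target of the expert that $\pi^t$ itself would draw.

Along a full episode of $\pi^t$, sum $y_g-U(x_h)$ over the decision times with $U(x_h)>0$, where $g$ is the expert drawn at that time. The sum telescopes and is at most the return minus $U^t(x_0)$. Since $h$ is uniform on $K$ values,
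$$\mathbb E\Big[\frac{\Gamma_t}{\Gamma_{t-1}}\,\Big|\,\text{offline data and past}\Big]\le1+\frac\xi{2K}\big(V^{\pi^t}-U^t(x_0)\big).$$
By $1+u\le e^u$ and Ville's inequality, except with probability $e^{-L}$, for all $t$,
$$\frac\xi{2K}\sum_{i\le t}\big(U^i(x_0)-V^{\pi^i}\big)\le L-\ln\Gamma_t. \tag{6}$$
If the loop exits because $\Gamma_t\ge e^L$, the right side is nonpositive. Otherwise $t=m$, and (5) bounds the right side by $4L$. The sum is then at most $8KL/\xi=8kBK^2$. Since $U^i\ge U$ for all $i$, part (a) follows.

*Step 3: sound experts keep their weight.* Call $g$ *sound* in round $t$ if $\mathbb E[y_g\mid x]\ge g^-(x)$ for all $x$, where the target uses $U^t$ and a rollout of $\pi^0$. If a sound expert claims $x$, then $\mathbb E[y_g-U(x)\mid x]\ge|I(x)|$. By (4) and the inequality $(1+u)^{-1}\le1-u+2u^2$ for $u\ge-\frac12$,
$$\mathbb E\Big[\frac1{1+\eta(x)(y_g-U(x))}\,\Big|\,x\Big]\le1-\eta(x)|I(x)|+2\eta(x)^2\le1.$$
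Soundness is determined before the episode is run. Hence the reciprocal of the product of $g$'s online factors, stopped before its first unsound round, is a supermartingale. Except with probability $|\mathcal G|e^{-L}$, this product stays at least $e^{-L}$ for every expert that is sound in all rounds.

When the last critic is defined, the current value of $\Gamma$ is below $e^L$, so $W\le e^{4L}$ by (5). If such an expert has been doubled $j$ times, then $2^j\le e^{5L}$.

OBT examines tokens only through the queries of Lemma 2. Apply that lemma, for each $g$, to the fixed set of cells $(x,I)$ with $\sup I\le g^-(x)$. The tokens spent in these cells are exactly those that doubled $w(g)$. Except with probability $|\mathcal G|e^{-L}$, every expert that is sound in all rounds therefore satisfies
$$\frac k2\sum_h\nu_h(\ell_g)\le L+5L.$$

*Step 4: certified experts are sound.* Let $g$ be certified for $U$, and fix a round $t$. Let $Y(s)$ be the expected remaining target when the rollout reaches $s$ without having stopped earlier. We show $Y\ge V$ by backward induction.

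If the rollout stops at $s$, then $Y(s)=U^t(s)\ge\max\{U(s),g^+(s,\pi^0)\}$. This is at least $V(s)$ in either case of (C2), using (C1) in the first case.

If it does not stop, then $U(s)\le U^t(s)<g^+(s,\pi^0)$. Condition (C2) forces
$$V(s)=Q(s,\pi^0)\le(r+PY)(s,\pi^0)=Y(s).$$

Thus $\mathbb E[y_g\mid x]=(r+PY)(x)\ge Q(x)\ge g^-(x)$, and part (b) follows from Step 3. ∎

## Appendix C: Missing Proofs from Section 5

There are at most $2J^2$ calls, each with fresh offline data. By Hoeffding's inequality, each value estimate in the last line of HBAC is accurate to $\sqrt{L/(2m)}$ except with probability $2e^{-L}$. By the choice of $L$, these estimates and the conclusions of Lemma 3 all hold with probability at least $1-\delta$.

This event does not involve $\pi^e$, and the rest of the proof of Theorem 1 is deterministic. Fix $\pi^e$, and abbreviate $C=C_{\pi^e}$ and $\omega_\alpha=\omega_\alpha(\pi^e)$.

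### C.1 Supporting Technical Results

Suppose $x\in\mathcal X_h$ and $U(x)<g^-(x)\le V_h^{\max}$. The interval between $U(x)$ and $g^-(x)$ is covered by the current cell, the cells counted in $\ell_g(x)$, and one cell $I_g(x)$ containing $g^-(x)$. Hence
$$g^-(x)-U(x)\le\ell_g(x)+|I(x)|+|I_g(x)|. \tag{7}$$

We view a policy in $\mathrm{Mix}(\pi^e)$ as choosing, at each state, between an *e-step*, which uses $\pi^e$, and a *base step*, which uses $\pi^0$. The next lemma finds a policy that is nearly as good as $\pi^e$ and whose e-steps are both covered and important. Bootstrapping only at important states produces combinations of true Q-functions.

**Lemma 4.** *For each $\alpha\in(0,1]$, there are $\widetilde\pi,\pi^\sharp\in\mathrm{Mix}(\pi^e)$ and $\mathcal S^\sharp\subseteq\mathcal S$ with the following properties. Let $\sigma_h(x)$ be the probability under $\widetilde\pi$ that step $h$ is an e-step and $x_h=x$.*

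*(a) $V^{\widetilde\pi}\ge V^{\pi^e}-H\alpha$.*

*(b) $\sigma_h\le d_h^{\pi^e}$, and $\sigma_h$ is supported on $\mathcal S^\sharp\times\mathcal A$.*

*(c) Let $V$ take values in $[0,1]$ on the layers after $h$, and let $Q=r+PV$. Suppose $V(s)\ge Q(s,\pi^0)$ on those layers, with equality outside $\mathcal S^\sharp$. Then for some $\pi'\in\mathrm{Mix}(\pi^e)$,*
$$Q=Q^{\pi^0}+\frac{Q^{\pi'}-Q^{\pi^\sharp}}\alpha\quad\text{on }\mathcal X_h.$$

*Proof.* Consider the MDP whose two actions are the e-step and the base step. Over its occupancy measures $d$, maximize the expected return minus $\alpha$ times the expected number of e-steps, subject to $d(s,\mathrm e)\le d^{\pi^e}(s)$ for all $s$. This is a linear program, and $\pi^e$ is feasible. Let $\widetilde\pi$ be a Markov policy with an optimal occupancy measure. This gives (a) and the inequality in (b).

By strong duality, there are multipliers $\lambda(s)\ge0$ such that $\widetilde\pi$ is optimal in the unconstrained MDP where an e-step at $s$ costs $\alpha+\lambda(s)$. Let $V^\sharp$ be the optimal value function of that MDP, and put $Q^\sharp=r+PV^\sharp$. Then
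$$V^\sharp(s)=\max\big\{Q^\sharp(s,\pi^0),\ Q^\sharp(s,\pi^e)-\alpha-\lambda(s)\big\}.$$
Let $\mathcal S^\sharp$ be the set where the second term attains the maximum. An optimal occupancy measure uses only maximizing actions, which completes (b). Moreover, $V^\sharp(s)$ lies between $Q^\sharp(s,\pi^0)$ and $Q^\sharp(s,\pi^e)$. By the construction in Lemma 1(b), $Q^\sharp=Q^{\pi^\sharp}$ on every layer for some $\pi^\sharp\in\mathrm{Mix}(\pi^e)$.

For (c), let $G(s)=V(s)-Q^{\pi^0}(s,\pi^0)$. Then $PG=Q-Q^{\pi^0}$, and $G(s)\ge PG(s,\pi^0)$ with equality outside $\mathcal S^\sharp$. Backward induction gives $G\ge0$, and clearly $G\le1$. Put
$$V'=V^\sharp+\alpha G,\qquad Q'=r+PV'=Q^\sharp+\alpha PG.$$
Then $V'(s)\ge Q'(s,\pi^0)$, with equality outside $\mathcal S^\sharp$. On $\mathcal S^\sharp$,
$$V'(s)\le Q^\sharp(s,\pi^e)-\alpha+\alpha\le Q'(s,\pi^e).$$
Lemma 1(b) gives $Q'=Q^{\pi'}$ on $\mathcal X_h$. Rearranging proves (c). ∎

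### C.2 Analysis with the Uniform Grid

Let $(\bar\pi,U)$ be the output of a call with the uniform grid. We construct $V$, $Q=r+PV$ and an expert $g$ backward in $h$.

Suppose $Q$ agrees on $\mathcal X_h$ with the Q-function of a policy in $\mathrm{Mix}(\pi^e)$, as it does for $h=H$. On this layer, let $g$ be a minimizing bracket in the definition of $\omega_1$, and set
$$V(s)=\begin{cases}\max\{Q(s,\pi^0),\min\{U(s),Q(s,\pi^e)\}\}&\text{if }U(s)\ge g^+(s,\pi^0),\\ Q(s,\pi^0)&\text{otherwise.}\end{cases}$$
Lemma 1(b) continues the induction. Finally, let $g^-(x_0)=\lfloor TQ(x_0)\rfloor/T$.

The expert $g$ is certified for $U$. Condition (C1) holds by validity. In the first case above, $Q(s,\pi^0)\le g^+(s,\pi^0)\le U(s)$, so $V(s)\le U(s)$ and (C2) holds.

In both cases, $V(s)\ge\min\{U(s),Q(s,\pi^e)\}-\mathrm{wd}_g(s,\pi^0)$. Since $U(s)\ge U(s,a)$,
$$Q(s,\pi^e)-V(s)\le\mathbb E_{a\sim\pi^e(s)}\big[(g^--U)_+(s,a)+\mathrm{wd}_g(s,a)\big]+\mathrm{wd}_g(s,\pi^0).$$
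Apply Lemma 1(a) to $\pi^e$ at $x_0$, and then use (7) and Lemma 3(b):
$$V^{\pi^e}-U(x_0)\le\omega_1+\frac1T+\sum_{h=0}^Hd_h^{\pi^e}\big((g^--U)_+\big)\le\omega_1+\frac1T+\frac{12CL}k+\frac{2K}B.$$
Lemma 3(a) now gives
$$V^{\pi^e}-V^{\bar\pi}\le\omega_1+\frac1T+\frac{12CL}k+\frac{2K}B+\frac{8kBK^2}m. \tag{8}$$

### C.3 Analysis with the Zoomed Grids

Fix $k$ and $\alpha\in\{1,\frac12,\dots,2^{-J}\}$, and take the objects of Lemma 4. Treat step $0$ as an e-step, and let $\sigma=\sum_{h=0}^H\sigma_h$. This measure has mass at most $K$. Define
$$\Delta_j=\sigma\big(|U_j-Q^{\widetilde\pi}|\big),\qquad\text{so that }\Delta_0\le K.$$
We show that either some call is optimistic at $x_0$, or $\Delta_j$ contracts. Fix $j\ge1$ and write $U=U_j$.

*Step 1: a certified expert.* We again construct $V$, $Q=r+PV$ and $g$ backward in $h$. By Lemma 4(c), the function $Q$ on $\mathcal X_h$ is a combination of $Q^{\pi^0}$, $Q^{\pi'}$ and $Q^{\pi^\sharp}$. Take minimizing brackets $f_0,f_1,f_2$ for these three functions in the definition of $\omega_\alpha$, and define $g$ by (1). This bracket is valid for $Q$, and
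$$\mathrm{wd}_g\le\sum_{i=0}^2\min\{1,\mathrm{wd}_{f_i}/\alpha\}.$$
Set
$$V(s)=\begin{cases}U(s)&\text{if }s\in\mathcal S^\sharp\text{ and }U(s)\ge g^+(s,\pi^0),\\ Q(s,\pi^0)&\text{otherwise.}\end{cases}$$
Both $Q$ and $V$ lie in $[0,V_h^{\max}]$ on layer $h$, and $V$ meets the hypothesis of Lemma 4(c). The induction therefore continues. With $g^-(x_0)=\lfloor TQ(x_0)\rfloor/T$, the expert $g$ is certified for $U$.

For $x=(s,a)$, let $\theta(x)=g^+(s,\pi^0)-Q(s,\pi^0)\ge0$, and let $\theta(x_0)=0$. By construction,
$$V(s)\ge U(x)-\theta(x)\quad\text{whenever }s\in\mathcal S^\sharp. \tag{9}$$
Define the shortfall of this call by $E_j=\sigma\big((Q-U)_++\theta\big)$.

*Step 2: an accurate center makes the shortfall small.* Where $g^->U$, inequalities (2) and (7) give
$$g^--U\le\ell_g+2/T+2\kappa|U-U_{j-1}|+\kappa(g^--U).$$
Since $\kappa\le\frac12$,
$$(g^--U)_+\le2\ell_g+4/T+4\kappa|U-U_{j-1}|.$$
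Because $\sigma_h\le d_h^{\pi^e}\le C\nu_h$, Lemma 3(b) gives $\sigma(\ell_g)\le12CL/k$. The width bound gives $\sigma(Q-g^-+\theta)\le3\omega_\alpha+1/T$. Also $\sigma(|U-U_{j-1}|)\le\Delta_j+\Delta_{j-1}$. Therefore
$$E_j\le\varepsilon_0+\frac{\Delta_j+\Delta_{j-1}}{6K},\qquad\varepsilon_0:=3\omega_\alpha+\frac{24CL}k+\frac{5K}T. \tag{10}$$

*Step 3: a small shortfall makes the next center accurate.* Along an episode of $\widetilde\pi$, define $Z_0=U(x_0)-Q(x_0)$. For $h\ge1$, define
$$Z_h=\begin{cases}V(s_h)-Q(x_h)&\text{on an e-step},\\ V(s_h)-Q(s_h,\pi^0)&\text{on a base step}.\end{cases}$$
By Lemma 1(a),
$$U(x_0)-V^{\widetilde\pi}=\mathbb E\sum_{h=0}^HZ_h,\qquad (Q-Q^{\widetilde\pi})(x_h)=\mathbb E\Big[\sum_{i>h}Z_i\,\Big|\,x_h\Big]. \tag{11}$$
On base steps, $Z_h\ge0$. On e-steps, $Z_h\ge(U-Q-\theta)(x_h)$, by (9) and Lemma 4(b). Thus $\mathbb E\sum_h(-Z_h)_+\le E_j$, and
$$U(x_0)\ge V^{\widetilde\pi}-E_j. \tag{12}$$

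Now suppose $U(x_0)\le V^{\widetilde\pi}$. The first identity in (11) then gives $\mathbb E\sum_h(Z_h)_+\le E_j$. It follows that $\sigma((U-Q)_+)\le E_j+\sigma(\theta)$, and hence $\sigma(|U-Q|)\le2E_j$.

The second identity gives $\sigma_h(|Q-Q^{\widetilde\pi}|)\le\mathbb E\sum_i|Z_i|\le2E_j$ for $0\le h<H$. On layer $H$, the two functions agree. Adding these bounds,
$$\Delta_j\le2KE_j. \tag{13}$$

*Step 4: contraction.* Suppose $U_j(x_0)\le V^{\widetilde\pi}$ for all $j=1,\dots,J$. Then (10) and (13) give $\Delta_j\le3K\varepsilon_0+\Delta_{j-1}/2$, so
$$\Delta_j\le6K\varepsilon_0+K2^{-j}.$$
Substituting into (10) gives $E_J\le3\varepsilon_0+1/T$.

By (12), whether or not the supposition holds, some call has $U_j(x_0)\ge V^{\widetilde\pi}-3\varepsilon_0-1/T$. By Lemmas 3(a) and 4(a), the policy returned by that call satisfies
$$V^{\pi^e}-V^{\bar\pi}\le H\alpha+9\omega_\alpha+\frac{72CL}k+\frac{16K}T+\frac{8kB_{\rm z}K^2}m. \tag{14}$$

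### C.4 Final Bound on Suboptimality

*Proof of Theorem 1.* We have $|\mathcal G|\le(T+1)\prod_h(J+2)|\mathcal F_h|^3$ and $\Lambda\ge H\ln2$, so $L=\widetilde O(\Lambda)$. If $m=0$ or $n'<12L$, both bounds are trivial. Otherwise let
$$\varepsilon=\sqrt{CLB_{\rm z}K^2/m}\ \text{ for (14)},\qquad\varepsilon=(CLK^3/m)^{1/3}\ \text{ for (8)}.$$
In each case the claimed bound is trivial if $\varepsilon>1/6$, so assume $\varepsilon\le1/6$. Then $6L\le CL/\varepsilon\le T$.

Let $k$ be the largest power of two not exceeding $\min\{CL/\varepsilon,n'/2\}$. Then $k\ge3L$, so HBAC uses this value, and
$$CL/k\le2\varepsilon+4CL/n'.$$
For (8), also choose the power of two $B\in[K/\varepsilon,2K/\varepsilon)$. It is available because $K/\varepsilon\le T$.

With these choices, the statistical terms in (8) and (14) are $O(\varepsilon+CL/n')$. The final selection loses at most $\sqrt{2L/m}=O(\varepsilon)$.

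For general $\alpha\in(0,1]$, round up to the nearest element of $\{1,\frac12,\dots,2^{-J}\}$. This does not increase $\omega_\alpha$, and it replaces $H\alpha$ by at most $2H\alpha+H/T$. ∎

*Proof of Corollary 1.* For each $(q,R)\in\mathcal Q_h\times\mathcal R_h$, form the bracket equal to $[q-\zeta,q+\zeta]\cap[0,1]$ on $R\times\mathcal A$ and to $[0,1]$ elsewhere. Add the trivial bracket. By Assumption 1, $\omega_\alpha\le2p(\pi^e)+4H\zeta/\alpha$. Apply the first bound of Theorem 1 with $\alpha=\sqrt\zeta$, or let $\alpha\to0$ if $\zeta=0$. ∎

## Appendix D: Proofs of the Lower Bounds

### D.1 Proof of Theorem 2

We prove a lower bound for each term separately and use the largest. In each construction, the vector $\vartheta\in[A]^M$ of best actions is drawn uniformly.

**The first two terms.** Layer 1 has $M$ contexts, each with probability $b/M$, and a null state with probability $1-b$. There are $A=4(T+1)$ actions. Action $\vartheta_i$ in context $i$ earns $1/3$, and every other reward is zero. Layers 2 and 3 have one state each. Let $\pi^\star$ play $\vartheta_i$ in context $i$ and action 1 elsewhere.

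Let $\nu_1$ give weight $1/C$ to $d_1^{\pi^\star}$ and the remaining weight to the null state with action 1. Let $\nu_h=d_h^{\pi^\star}$ for $h>1$.

Suppose $nb/(CM)\le1/4$. A given context $i$ then appears offline with probability at most $1/4$. If it does not appear, $\vartheta_i$ remains uniform. The $T$ online trials and the final choice then include $\vartheta_i$ with probability at most $(T+1)/A=1/4$. The expected suboptimality is thus at least $b/6$.

- For the first term, take $b=p$ and $M\ge4n$. Let $\mathcal Q_h=\{0\}$, and let the only candidate region consist of all states except the $M$ contexts.
- For the second term, take $M=\lfloor\Lambda/\ln A\rfloor$ and $b=\min\{1,CM/(4n)\}$. Let the region be all of $\mathcal S$, let $\mathcal Q_1$ contain the $A^M$ reward functions, and let $\mathcal Q_2=\mathcal Q_3=\{0\}$.

**The third term.** We use the planted-subset device of Foster et al. (2022) to make the offline labels uninformative. Set
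$$A=\lfloor C/2\rfloor,\quad M=\Big\lfloor\frac\Lambda{3\ln A}\Big\rfloor,\quad\Delta=\min\Big\{\frac18,\sqrt{\frac{MA}{32T}}\Big\},\quad v_{ia}=\frac12+\Delta\mathbf 1\{a=\vartheta_i\}.$$
The initial context is uniform on $[M]$. Layer 2 is a union of disjoint sets $Y_{ia}$, each of even size $N$, and each with a uniformly random *planted* half. Action $a$ in context $i$ leads to a uniform planted state of $Y_{ia}$. Actions have no effect after layer 1.

Layer 3 has states $\mathsf{good}$, $\mathsf{bad}$ and $\mathsf z_{ia}$, with rewards $1/3$, $0$ and $(4v_{ia}-3/2)/3$. All other rewards are zero. The transitions from $Y_{ia}$ are:

| | $\mathsf{good}$ | $\mathsf{bad}$ | $\mathsf z_{ia}$ |
|---|---|---|---|
| planted | $v_{ia}$ | $1-v_{ia}$ | $0$ |
| not planted | $3/4-v_{ia}$ | $v_{ia}-1/4$ | $1/2$ |

Every state of $Y_{ia}$ has value $v_{ia}/3$. Hence $Q^\pi$ depends only on $\vartheta$, and Assumption 1 holds on all of $\mathcal S$ with $|\mathcal Q_h|\le A^M$.

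Let $\nu_1$ be uniform. Let $\nu_2$ be uniform on layer 2 and $\nu_3$ uniform on $\{\mathsf{good},\mathsf{bad}\}$, both with action 1. The optimal policy that plays action 1 after layer 1 has concentrability at most $2A\le C$.

The learner sees $2n+T$ draws of layer-2 states. Some state repeats with probability at most $(2n+T)^2/N$. If none repeats, the labels within each $Y_{ia}$ are uniformly random distinct elements and carry no information. The two rows of the table average to $(3/8,3/8,1/4)$, which does not depend on $\vartheta$. As $N\to\infty$, the experiment is therefore within $o(1)$ total variation of one where the offline data is independent of $\vartheta$ and each episode reveals one $\mathrm{Bernoulli}(v_{ia})$ variable.

In that experiment, fix $i$ and the other coordinates of $\vartheta$. Let $\Pr_0$ be the law under which all actions in context $i$ have mean $1/2$. Let $T_{ia}$ count the plays of $(i,a)$, so that $\sum_a\mathbb E_0T_{ia}=T/M$. The KL divergence from $\Pr_0$ to the law with $\vartheta_i=a$ is at most $4\Delta^2\mathbb E_0T_{ia}$. By Pinsker's and Jensen's inequalities, the output plays $\vartheta_i$ in context $i$ with probability at most
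$$\frac1A+\Delta\sqrt{\frac{2T}{MA}}\le\frac34.$$
The expected suboptimality is at least $\Delta/12-o(1)$, which gives the third term. ∎

### D.2 Proof of Proposition 1

We use a combination lock with random observations, in the style of Krishnamurthy et al. (2025). Each layer has $N$ states, a uniformly random half of which are good. Draw $\vartheta\in\{0,1\}^H$ uniformly.

An episode starts at a uniform good state. Playing $\vartheta_h$ at a good state leads to a uniform good state, and every other move leads to a uniform bad state. The only reward is $1/H$, earned by playing $\vartheta_H$ at a good state of layer $H$. Let $\nu_h$ be uniform over the good states and both actions, so that $C_{\pi^\star}=2$.

On the good states of layer $h$, every $Q^\pi$ has the form $v\,\mathbf 1\{a=\vartheta_h\}$ for a constant $v\in[0,1]$. Discretizing $v$ and allowing both values of $\vartheta_h$ gives the classes $\mathcal Q_h$.

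Treat the evaluation of $\widehat\pi$ as episode $T+1$. As $N\to\infty$, with probability tending to one no state repeats, and the labels then carry no information. The offline data reveals at most $\vartheta_H$, and an episode reveals only whether its action sequence equals $\vartheta$. The last episode therefore earns a reward with probability at most $(T+1)/2^{H-1}+o(1)$, which is at most $1/3$ for large $N$. ∎
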